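# REPEATING THE PARTIAL $L_q$ NORM: HOW MANY PASSES LIFT THE CURSE?

Claude

*Autonomous unpublished manuscript*

Linton (2001) estimates a component of an additive regression by the $L_q$ median of a $d$-dimensional kernel pilot. We ask what happens when this step is cycled through the coordinates $k$ times, as in median polish. We assume $1\le q\le2$, Hölder smoothness $r>d-1$, a local polynomial pilot, a regular design on a cube, subexponential errors, and a bandwidth $h=n^{-a}$ with $1/(2r+d)\le a<1/(2d-1)$. Whenever an explicit spectral radius $\lambda<1$ is positive, the worst-case integrated error is $h^r+(nh)^{-1/2}+\lambda^k(nh^d)^{-1/2}$, up to factors $n^{o(1)}$. A bounded number of passes then gives no reduction of dimension, even for $q>3/2$, and the one-dimensional rate sets in at $(d-1)\log n/\{(4r+2)\log(1/\lambda)\}$ passes. With any larger multiple of $\log n$ passes and the one-dimensional bandwidth, the estimator is pointwise asymptotically normal at that rate, uniformly in the regression function. This includes the median.

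## 1. INTRODUCTION

A component of an additive regression $m(x)=m_1(x_1)+\cdots+m_d(x_d)$ can be estimated by averaging an unrestricted pilot $\hat m$ over the other coordinates (Tjøstheim and Auestad, 1994; Newey, 1994; Linton and Nielsen, 1995). Linton (2001) replaced the average by an $L_q$ median,

$$\hat\tau_1(x_1)=\arg\min_t\int|\hat m(x)-t|^q\,dP(x_{-1}).\tag{1}$$

At a fixed, suitably regular $m$, he obtained the one-dimensional rate for $q>3/2$, the two-dimensional rate for $q=1$, and fractional rates in between. He called this the curse of fractionality.

Why take the step only once? One can subtract the estimated component, apply (1) in the next direction, and keep cycling. For means under a product measure nothing changes after the first pass, so the question does not arise. For other $q$ the later passes matter. When $q=1$, the procedure is the median polish of Tukey (1977), applied to the pilot surface.

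We determine the worst-case error over a Hölder ball after any number of passes, in the setting of the abstract. It is governed by the spectral radius $\lambda$ of a backfitting operator whose weight is the pilot's standard deviation raised to the power $q-2$. When $\lambda>0$, the worst-case rate after a bounded number of passes is that of the $d$-dimensional pilot. The value $q=3/2$ plays no role. As the number of passes grows in proportion to $\log n$, the effective dimension falls continuously from $d$ to one, which it reaches at an explicit threshold. Beyond the threshold we obtain a pointwise normal limit for every $q\in[1,2]$, with no condition on the level sets of $m$.

The reason is as follows. If the nuisance components are somewhat smaller than the pilot's noise, an $L_q$ median acts on them as a weighted mean, with less weight where the pilot is noisy. These weights generally change with $x_1$, so the nuisance components leak into the estimate of $m_1$. Each pass removes only a fixed proportion of the leak.

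The closest work on iteration is by Lee, Mammen, and Park (2010). They prove asymptotic normality for quantile backfitting applied to the observations. They require starting values that converge at a suitable rate and an appropriately chosen logarithmic number of iterations, and they do not give a lower bound on that number. Our procedure is different, starts from zero, and may be run indefinitely, and our upper and lower bounds match in the exponent.

Geometric convergence of linear backfitting is classical; see Buja, Hastie, and Tibshirani (1989) and Mammen, Linton, and Nielsen (1999). Kemperman (1984) studies $L_q$ polishing of a fixed table. Chiang, Galvao, Wei, and Wu (2026) study exact minimizers of a quantile criterion with two-way fixed effects. Kong, Linton, and Xia (2010) use a robust pilot but retain the average. Other estimators have long been known to attain the one-dimensional rate (Stone, 1985), so our lower bounds concern the partial $L_q$ method and not the model.

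## 2. ESTIMATION

Fix $d\ge2$, $1\le q\le2$, and $r>d-1$, and put $p=\lceil r\rceil-1$. Let $\mathcal M$ be the class of additive functions whose components have derivatives of orders $0,\dots,p$ bounded by one on $\mathbb R$, the last being $(r-p)$-Hölder with constant one. We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with

$$Y=m(X)+U,\qquad m\in\mathcal M .$$

The integrating measure is uniform on $A=[0,1]^d$.

Let $\hat m$ be the local polynomial least squares estimator of degree $p$, with kernel $K$ and bandwidth $h$. Start from $\hat m_j^{[0]}=0$. In pass $k$ compute, for $j=1,\dots,d$ in turn,

$$\hat m_j^{[k]}(x_j)=\arg\min_t\int\Big|\hat m(x)-\sum_{l<j}\hat m_l^{[k]}(x_l)-\sum_{l>j}\hat m_l^{[k-1]}(x_l)-t\Big|^q dx_{-j},\tag{2}$$

taking the midpoint if the minimizer is not unique. The first update is (1), so $\hat m_1^{[1]}=\hat\tau_1$. Components are identified up to constants, and we measure the error by

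$$\mathcal E_k=\sum_{j=1}^d\inf_b\int_0^1|\hat m_j^{[k]}-m_j-b| .$$

## 3. ASYMPTOTICS

**Assumption A.**

(a) The law of $(X,U)$ depends on neither $n$ nor $m$. Moreover $E(U|X)=0$ and $E(e^{c|U|}|X)\le C$ for some $c,C>0$.

(b) The density $f$ of $X$ and the function $\sigma^2(x)=\operatorname{var}(U|X=x)$ are Lipschitz and bounded away from zero on a neighborhood of $A$.

(c) $K$ is a Lipschitz probability density on $\mathbb R^d$ supported in $[-\frac12,\frac12]^d$.

(d) $h=n^{-a+o(1)}$, where $1/(2r+d)\le a<1/(2d-1)$.

The range in (d) contains the optimal bandwidths for every dimension from $1$ to $d$, and all the bandwidths in Theorem 2 of Linton (2001).

Let $K^*$ be the equivalent kernel of the pilot, let $G$ be standard normal, and put $\gamma_q=E|G|^q$. Define

$$s^2(x)=\|K^*\|_2^2\,\frac{\sigma^2(x)}{f(x)},\qquad w(x)=\gamma_q\,s(x)^{q-2},\qquad w_j(x_j)=\int w\,dx_{-j}.$$

The operator $\Pi_jg=w_j^{-1}\int wg\,dx_{-j}$ is conditional expectation given $x_j$ under the density proportional to $w$ on $A$. On the additive functions in $L_1(A)$ let

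$$T=(I-\Pi_d)\cdots(I-\Pi_1),\qquad \lambda=\lim_k\|T^k\|^{1/k}.$$

**PROPOSITION 1.** *Under Assumption A, $\lambda<1$. Furthermore, $\lambda=0$ if and only if the coordinates are pairwise independent under $w$. When $d=2$, $\lambda$ is their squared maximal correlation under $w$.*

Thus $\lambda=0$ when $q=2$. For $d=2$ and $q<2$, we have $\lambda>0$ unless $\sigma^2/f$ is a product on $A$. Correlated Gaussian covariates with homoskedastic errors are an example with $\lambda>0$.

### 3.1. Rate of Convergence

**THEOREM 1.** *Suppose that Assumption A holds and $\lambda>0$. Let $k=k_n\ge1$ be any sequence, and put*

$$\rho_n=h^r+(nh)^{-1/2}+\lambda^k(nh^d)^{-1/2}.$$

*For every $\varepsilon>0$:*

(a) $\sup_{m\in\mathcal M}\Pr(\mathcal E_k>n^{\varepsilon}\rho_n)\to0$.

(b) $\sup_{m\in\mathcal M}\Pr(\mathcal E_k>n^{-\varepsilon}\rho_n)\to1$.

(c) *If $x_1$ and some other coordinate are dependent under $w$, then the estimator (1) satisfies*

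$$\sup_{m\in\mathcal M}\Pr\Big(\inf_b\int|\hat\tau_1-m_1-b|>n^{-\varepsilon-r/(2r+d)}\Big)\to1 .$$

The least favorable functions depend on $n$, so (c) does not conflict with limit theorems at a fixed $m$.

Suppose that $k/\log n\to\kappa$. The first and third terms of $\rho_n$ balance at $a=\{1+2\kappa\log(1/\lambda)\}/(2r+d)$, and the first two balance at $a=1/(2r+1)$. This gives the following.

**COROLLARY 1.** *Under the conditions of Theorem 1, if $k/\log n\to\kappa\in[0,\infty)$, the best worst-case rate over the bandwidths in A(d) is $n^{-r/(2r+D)+o(1)}$, where*

$$D=\max\Big\{1,\ \frac{2r+d}{1+2\kappa\log(1/\lambda)}-2r\Big\}.$$

*In particular $D=d$ when $k=o(\log n)$, and $D=1$ if and only if*

$$\kappa\ge\kappa^*:=\frac{d-1}{(4r+2)\log(1/\lambda)} .$$

### 3.2. Asymptotic Normality

We now allow $\lambda=0$, in which case $\kappa^*=0$. Let $\psi(t)=\operatorname{sign}(t)|t|^{q-1}$ and $\varrho(u)=\int K^*(v)K^*(v-u)\,dv/\|K^*\|_2^2$. Let $(G,G_u)$ be jointly normal with standard marginals and correlation $\varrho(u)$, and put

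$$\Omega_j=\int_{\{u_j=0\}}E\,\psi(G)\psi(G_u)\,du_{-j},\qquad m_j^*(x_j)=\int K^*(u)\,m_j(x_j+hu_j)\,du .$$

The difference $m_j^*-m_j=O(h^r)$ is an ordinary one-dimensional smoothing bias.

**THEOREM 2.** *Suppose that Assumption A holds with $h\asymp n^{-1/(2r+1)}$, and that $k\ge\kappa\log n$ for some $\kappa>\kappa^*$. Center $\hat m_j^{[k]}$ and $m_j^*$ to have integral zero on $[0,1]$. Then, for every $j$ and $x_j\in[0,1]$, uniformly over $m\in\mathcal M$,*

$$\sqrt{nh}\,\{\hat m_j^{[k]}(x_j)-m_j^*(x_j)\}\to N(0,V_j(x_j)),\qquad V_j(x_j)=\frac{\Omega_j\int s^{2q-2}dx_{-j}}{\gamma_q^2\big(\int s^{q-2}dx_{-j}\big)^2}>0 .$$

For $q=2$, $V_j$ is the variance of marginal integration. For $q=1$ it equals $\int_{\{u_j=0\}}\arcsin\varrho\big/(\int s^{-1}dx_{-j})^2$. Jensen's inequality gives $\int s^{2q-2}/(\int s^{q-2})^2\le\int s^2$. Hence the factor that depends on the design is never larger than for marginal integration. The remaining factor, $\Omega_j/\gamma_q^2$, depends only on $q$ and the kernel.

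## 4. CONCLUSION

When $\lambda>0$, a bounded number of passes leaves the whole curse of dimensionality in the worst case. A logarithmic number removes it, together with the curse of fractionality, and the constant in front of the logarithm is sharp. We have not treated $q>2$, integrating measures with unbounded support, or the error after $o(\log n)$ passes when $\lambda=0$ and $q<2$.

## APPENDIX

The letters $c,C$ denote positive constants, and $\ell$ denotes a power of $\log n$. They may change from line to line, but the constants and the power do not depend on $n$, $k$, or $m$. Inequalities are asserted for large $n$. Put $\delta=(nh^d)^{-1/2}$ and $\nu=h^{(d-1)/2}$. By A(d),

$$\delta\nu=(nh)^{-1/2},\qquad n^{-1/2}\le\delta\le\nu n^{-c},\qquad n^{-1/4}\le\nu\le n^{-c},\qquad h^r\le\delta n^{o(1)}.$$

**Proof of Proposition 1.** Applying $I-\Pi_j$ to $\sum g_l(x_l)$ replaces $g_j$ by $-\sum_{l\ne j}\Pi_jg_l$. Since $w$ is Lipschitz and bounded away from zero, $T$ maps the additive $L_1$ functions boundedly into the additive Lipschitz functions with $w$-mean zero. We may therefore compute $\lambda$ on $H_1+\cdots+H_d$, where $H_j$ consists of the centered functions of $x_j$ in $L_2(w)$. Comparison with the uniform measure gives $\|\sum g_j\|^2\asymp\sum\|g_j\|^2$ on this space.

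Let $v_j=(I-\Pi_j)v_{j-1}$ and write $v_d=\sum g_j$. Because $v_j\perp H_j$,

$$\|v_d\|^2=\sum_j\langle v_d-v_j,g_j\rangle\le C\|v_d\|\Big(\sum_j\|v_j-v_{j-1}\|^2\Big)^{1/2}=C\|v_d\|\big(\|v_0\|^2-\|v_d\|^2\big)^{1/2}.$$

So $T$ is a strict contraction in $L_2(w)$.

On $\bigoplus H_j$ let $N$ be the strictly lower triangular operator with blocks $\Pi_j|_{H_l}$, $l<j$. Then $T=-(I+N)^{-1}N^*$, and $\Gamma=I+N+N^*$ is positive definite. Each block has a Lipschitz kernel. It is thus a rank-one operator plus a product of two Hilbert–Schmidt operators, and so is trace class.

Since $N$ is nilpotent, the Fredholm determinants satisfy $\det(I-T)=\det\Gamma$. Also $\det\Gamma\le\exp\operatorname{tr}(N+N^*)=1$, with equality only if $N=0$. If $\lambda=0$, then $\det(I-T)=1$ by Lidskii's product formula (Simon, 2005, Ch. 3). Hence $N=0$, which is pairwise independence. Conversely, $N=0$ gives $T=0$. For $d=2$, a pass sends $g_2$ to $\Pi_2\Pi_1g_2$, which proves the last claim. ∎

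### The Pilot and Its Scores

Write $m^*=\sum m_j^*$.

**LEMMA 1.** *There are $c_0>0$ and a set of designs of probability tending to one on which, for all $m\in\mathcal M$,*

$$\hat m=m^*+\delta(Z+\beta)\ \text{ on }A,\qquad \|\beta\|_\infty<B:=n^{-c_0}h^r/\delta .$$

*Here $Z(x)=\sum_ia_i(x)U_i$. The weights $a_i(x)$ depend only on the design, are $O(\delta)$, and vanish unless $|X_i-x|_\infty<h/2$. Given such a design,*

$$\operatorname{cov}(Z(x),Z(x+hu))=s^2(x)\varrho(u)+O(n^{-c})$$

*uniformly, and $\|Z\|_\infty\le C\sqrt{\log n}$ with probability tending to one.*

**Proof.** Apply Bernstein's inequality to the counts in a grid of cells of side $hn^{-c}$, with $c$ small. This gives

$$\delta^2\sum_ig\Big(\frac{X_i-x}{h}\Big)=f(x)\int g+O(n^{-c}),\tag{A.1}$$

simultaneously for $x\in A$ and all $g$ supported in $[-\frac12,\frac12]^d$ with bounded Lipschitz constant. Applied to the local design matrix, (A.1) shows that the nonzero weights of the pilot are $\delta^2f(x)^{-1}\{K^*((X_i-x)/h)+O(n^{-c})\}$. A second application gives the covariance.

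Both the pilot and $K^*$ reproduce polynomials of degree $p$. The Taylor remainder of $m(x+hu)$, divided by $h^r$, has bounded Lipschitz norm in $u$. So (A.1) also gives $E(\hat m|X_1,\dots,X_n)=m^*+O(h^rn^{-c})$.

Finally, $Z$ is Lipschitz with constant at most $n^C\max|U_i|$. Bernstein's inequality on a polynomially fine grid bounds $\|Z\|_\infty$. ∎

From now on we condition on such a design. Note that $B\le n^{-c}$. Choose $R_0=C\sqrt{\log n}$ so that $\|Z\|_\infty+B\le R_0$ with probability tending to one, and put $R=(2d+1)R_0$.

The function $\psi$ is nondecreasing and $|\psi(t)-\psi(t')|\le2+2|t-t'|$. Let $\Psi_x(t)=E\psi(t+s_n(x)G)$, where $s_n^2(x)=\operatorname{var}Z(x)$. Differentiating the normal density shows that this odd function satisfies

$$0<\Psi_x'\le C,\quad|\Psi_x''|\le C,\quad\Psi_x'(0)=w(x)+O(n^{-c}),\quad|\Psi_x(t)|\ge c\min(|t|,1).\tag{A.2}$$

By the nonuniform Berry–Esseen inequality (Bikelis, 1966), the distribution functions of $Z(x)$ and $s_n(x)G$ differ at $z$ by at most $C(1+|z|)^{-3}\sum_iE|a_iU_i|^3\le C\delta(1+|z|)^{-3}$. Integration by parts gives

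$$\sup_t|E\psi(Z(x)-t)+\Psi_x(t)|\le C\delta .\tag{A.3}$$

For real $t$ put $\varphi_x(t)=\psi(Z(x)-t)-E\psi(Z(x)-t)$ and $\Delta_x(t)=\varphi_x(t)-\varphi_x(0)$. When $|t|\le CR$, the increment $\psi(Z-t)-\psi(Z)$ has constant sign, is $O(R)$, and has mean $O(|t|+\delta)$. Its variance is therefore $O(R(|t|+\delta))$. Hence, for $0<\theta\le1$ and $z=c\theta/R$,

$$E\exp\big[z\{\pm\Delta_x(t)-\theta(|t|+\delta)\}\big]\le1 .\tag{A.4}$$

To handle dependence we use the averaging device of Hoeffding (1963). On each lattice $\Lambda_u=(u+h\mathbb Z^d)\cap A$ the variables $Z(x)$ are independent, and

$$\int_AF=\int_{[0,h)^d}\sum_{x\in\Lambda_u}F(x)\,du .\tag{A.5}$$

The analogous formula holds on a slice $\{x_j=\text{const}\}$. As a result, the next lemma needs no smoothness of $v$.

**LEMMA 2.** *Let $\theta\in\{\sqrt\nu,1\}$. With probability tending to one, the following holds for all $j$, all measurable $J_1,\dots,J_d\subset[0,1]$, and all $v=\sum v_l(x_l)$ with $|v_l|\le4R\,1_{J_l}$. Let $S=\{x_{-j}:x_l\in J_l\text{ for some }l\ne j\}$. There is $\omega\ge0$ with $\|\omega\|_1\le\ell\nu^2\theta^{-1}(h+\sum_l|J_l|)$ such that*

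$$\Big|\int_S\Delta_x(v(x))\,dx_{-j}\Big|\le\theta\int_S|v|\,dx_{-j}+C\delta+\omega(x_j)\qquad(x_j\in J_j).$$

**Proof.** Fix $j$ and $u$. A configuration consists of a sign, subsets $I_l$ of the coordinate values of $\Lambda_u$, and values of $v_l$ on $I_l$ in $n^{-1}\mathbb Z\cap[-5R,5R]$, with $v_l=0$ elsewhere. There are at most $2n^{Ci}$ configurations of size $i=\sum\#I_l$.

For each configuration, sum $\pm\Delta_x(v)-\theta(|v|+\delta)$ over the lattice points with $x_j\in I_j$ and $x_l\in I_l$ for some $l\neq j$, and subtract $C'(i+1)z^{-1}\log n$. Let $M_u$ be the positive part of the maximum of these quantities. For large $C'$, (A.4) gives $Ee^{zM_u}\le2$, so $EM_u\le1/z$. By Markov's inequality, $\int M_u\,du\le h^dz^{-1}\log n$ with probability tending to one.

Given $v$, round its components down for the plus sign and up for the minus sign. By monotonicity and (A.3), this costs $O(\delta)$ at each point. The sets $J_l$ induce on $\Lambda_u$ a configuration whose size has integral $h^{d-1}\sum|J_l|$ over $u$. Thus (A.5) gives

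$$\pm\int_{J_j\times S}\Delta_x(v)\le\theta\int_{J_j\times S}|v|+C\delta|J_j|+\ell\nu^2\theta^{-1}\Big(h+\sum_l|J_l|\Big).$$

For each sign, apply this with $J_j$ replaced by the subset on which $\pm\int_S\Delta_x(v)$ exceeds $\theta\int_S|v|+C\delta$. Take $\omega$ to be the excess. ∎

Define

$$\xi_j(x_j)=\int\varphi_x(0)\,dx_{-j},\qquad\zeta_j=\frac{\xi_j}{w_j}1\{|\xi_j|\le\nu\log^2n\},\qquad\zeta=\sum_j\zeta_j,\qquad\zeta_{-j}=\zeta-\zeta_j .$$

On a given slice write $\bar\Psi(t)=\int\Psi_x(t)\,dx_{-j}$.

**LEMMA 3.** *For each $j$ and $x_j$, statements (a) and (b) hold with probability $1-O(n^{-3})$, uniformly in $x_j$.*

(a) *$|\xi_j(x_j)|\le\nu\log^2n$, and $|\Pi_j\zeta_l(x_j)|+|\int\zeta_l|\le\ell\nu\sqrt h$ for $l\ne j$.*

(b) *For all $|t|\le2R$,*
$$\Big|\int\psi(Z-t-\zeta_{-j})\,dx_{-j}-\xi_j(x_j)+\bar\Psi(t)\Big|\le n^{-c}(|t|+\nu).$$

*In addition:*

(c) *$\xi_j(x_j)/\{\nu w_j(x_j)\}\to N(0,V_j(x_j))$, and $V_j(x_j)>0$.*

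**Proof.** (a) A sum of $i$ independent centered variables with bounded subexponential norms has subexponential norm $O(\sqrt i)$. By (A.5) and convexity of this norm, $\xi_j(x_j)$ has norm $O(\nu)$. In particular, $E\|\xi_l-w_l\zeta_l\|_1$ is smaller than every power of $1/n$. Both $\Pi_j(\xi_l/w_l)(x_j)$ and $\int\xi_l/w_l$ are integrals of $\varphi_x(0)$ over all of $A$ against bounded nonrandom weights. They therefore have norm $O(h^{d/2})=O(\nu\sqrt h)$. This proves (a).

(b) We use a leave-out argument. For $l\ne j$, define $\tilde\zeta_l$ like $\zeta_l$, but omit from $\xi_l$ the points whose $j$th coordinate is within $h$ of $x_j$. Then $\tilde\zeta_{-j}=\sum_{l\ne j}\tilde\zeta_l$ is independent of $Z$ on the slice.

The omitted integral has subexponential norm $O(\nu\sqrt h)$. By Fubini's theorem and Markov's inequality, with the required probability $|\zeta_{-j}-\tilde\zeta_{-j}|\le\ell\nu\sqrt h$ outside a set of measure $1/n$. Since $\psi$ is monotone and its increments here are at most $\ell$, it suffices to prove (b) for $\tilde\zeta_{-j}$ and $t\in n^{-1}\mathbb Z\cap[-3R,3R]$.

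Condition on $\tilde\zeta_{-j}$. Then (A.4) with $\theta=\sqrt\nu$, Jensen's inequality over the lattice shifts, and a union bound over $t$ give

$$\Big|\int\Delta_x(t+\tilde\zeta_{-j})\,dx_{-j}\Big|\le\sqrt\nu\,|t|+\ell\nu^{3/2}.$$

By (A.2),

$$\int\Psi_x(t+\tilde\zeta_{-j})\,dx_{-j}=\bar\Psi(t)+\int w\tilde\zeta_{-j}\,dx_{-j}+O\big(\ell\nu(|t|+n^{-c})\big).$$

The integral on the right is $O(\ell\nu\sqrt h)$ by (a). Now apply (A.3).

(c) The bivariate Lindeberg theorem and uniform integrability show that $\operatorname{cov}(\varphi_x(0),\varphi_{x+hu}(0))\to s(x)^{2q-2}E\psi(G)\psi(G_u)$. This covariance is bounded and vanishes for $|u|_\infty\ge1$. Hence $\nu^{-2}\operatorname{var}\xi_j\to\Omega_j\int s^{2q-2}dx_{-j}$.

The Hermite expansion gives $E\psi(G)\psi(G_u)=\sum_{i\ge1}b_i^2\varrho(u)^i$ with $b_1=\gamma_q$. On $\{u_j=0\}$ each $\varrho^i$ is positive definite, so its integral is nonnegative. The integral of $\varrho$ itself is $\int(\int K^*du_{-j})^2du_j/\|K^*\|_2^2>0$. Thus $\Omega_j>0$.

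Now cut the slice into cubes of side at most $h$. This writes $\xi_j/\nu$ as a sum with a dependency graph of bounded degree and with third absolute moments totaling $O(\nu)$. The Kolmogorov distance of the standardized sum from normality is bounded by a constant times that total (Chen and Shao, 2004). ∎

Call $x_j$ *regular* if (a) and (b) hold there. With probability tending to one, all of the following hold:

- $\|Z\|_\infty+B\le R_0$, and Lemma 2 applies for both values of $\theta$;
- for each $j$, the irregular points have measure at most $1/n$;
- for each $j$, $\|\xi_j-w_j\zeta_j\|_1\le1/n$.

This event does not depend on $m$ or $k$. We work on it from now on.

### The Iteration

At any stage of (2), let $e=(\sum\hat m_l-m^*)/\delta$. Let $e^k$ be its value after pass $k$, so that $e^0=-m^*/\delta$. Write $e=\int e+\sum e_l(x_l)$ with $\int e_l=0$, and put $e_{-j}=\sum_{l\ne j}e_l$. Update $j$ returns

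$$e^+=t(x_j)+e_{-j},$$

where $t(x_j)$ is the $L_q$ median of $Z+\beta-e_{-j}$ on the slice. Since $|\beta|<B$, we have, also when $q=1$,

$$\int\psi(Z-e^+-B)\,dx_{-j}\le0\le\int\psi(Z-e^++B)\,dx_{-j}.\tag{A.6}$$

The $L_q$ median is monotone and translation equivariant. So $t$ is within $R_0$ of a constant, namely the $L_q$ median of $-e_{-j}$. Once every coordinate has been updated, $e^+$ therefore has oscillation at most $2dR_0$. The residual $Z+\beta-e^+$ has $L_q$ median zero on each slice, so $\|e^+\|_\infty\le R$ and $|t|\le R$. These bounds hold from the end of the first pass onward. They hold from the start if $\|e^0\|_\infty\le1$.

When they hold, apply Lemma 2 to $e^+\pm B$, with $\theta=\sqrt\nu$ and all $J_l=[0,1]$. Together with (A.3) and (A.6), this gives

$$\Big|\int\Psi_x(e^+)\,dx_{-j}-w_j\zeta_j\Big|\le C(B+\delta)+\sqrt\nu\,(|t|+\|e_{-j}\|_1)+\omega(x_j),\qquad\|\omega\|_1\le\ell\nu^{3/2}.\tag{A.7}$$

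We first show that the nonlinear phase lasts only $o(\log n)$ passes. The argument follows the usual analysis of block coordinate descent (Beck and Tetruashvili, 2013), applied to the loss smoothed by the pilot's noise.

**LEMMA 4.** *From the end of pass $k_0=\lceil(\log n)^{3/4}\rceil$ onward, $\|e\|_1\le\eta_0:=\exp\{-c(\log n)^{1/4}\}$.*

**Proof.** Let $Q(e)=\int_A\int_0^{e(x)}\Psi_x(t)\,dt\,dx$. For $\|e\|_\infty\le R$, (A.2) gives

$$c\|e\|_2^2/R\le Q(e)\le\int\Psi_x(e)\,e\le CR^2 .$$

By (A.7), $\|\int\Psi_x(e^+)\,dx_{-j}\|_1\le n^{-c}$. Convexity and $\Psi_x'\le C$ give

$$Q(e)-Q(e^+)\ge\int\Psi_x(e^+)(e-e^+)+c\|\Psi_x(e)-\Psi_x(e^+)\|_2^2 .$$

The first term on the right is $O(n^{-c})$, because $e-e^+$ depends only on $x_j$ and is at most $2R$ in size.

Let $v_0,\dots,v_d$ be the successive values of $e$ in any pass after the first, and put $\Theta=\sum_j\|\Psi_x(v_j)-\Psi_x(v_{j-1})\|_2^2$. Then $c\Theta\le Q(v_0)-Q(v_d)+n^{-c}$. Write $v_d=\sum g_j(x_j)$ with $\|g_j\|_2\le\|v_d\|_2$ and $|g_j|\le2R$. Then

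$$Q(v_d)\le\sum_j\int\{\Psi_x(v_d)-\Psi_x(v_j)\}g_j+n^{-c}\le C\sqrt{\Theta R\,Q(v_d)}+n^{-c}.$$

So $Q(v_d)\le CR\Theta+n^{-c}$, and therefore $Q(v_d)\le(1-c/R)Q(v_0)+n^{-c}$. Iterate this, noting that $k_0/R\asymp(\log n)^{1/4}$. Within a pass, $Q$ increases by at most $n^{-c}$. ∎

**LEMMA 5.** *Let $\nu+B\le\eta\le\eta_0$. Suppose that either*

(i) *$k\ge2$ and $\|e\|_1\le\eta$ from the end of pass $k-1$ onward; or*

(ii) *$k=0$, $\|e^0\|_\infty\le\eta$, and $\|e\|_1\le\eta$ from the start.*

*Put $y=e-\zeta$ and $\chi=\ell\eta+n^{-c}$. Every update after pass $k$ satisfies*

$$\|y^+-(I-\Pi_j)y\|_1\le\chi(\|y\|_1+\nu)+CB ,\tag{A.8}$$

*and this uses the hypothesis only up to the input of that update. For fixed $\mu\in(\lambda,1)$ and all $i\ge0$,*

$$\|y^{k+i}-T^iy^k\|_1\le C_\mu(\chi\mu^i\|y^k\|_1+\chi\nu+B).\tag{A.9}$$

**Proof.** We have $|\int\Psi_x(e^+)\,dx_{-j}-\bar\Psi(t)|\le C\|e_{-j}\|_1\le C\eta$, $|\bar\Psi(t)|\ge c\min(|t|,1)$, and $|t|\le R\min(|t|,1)$. So (A.7) implies $|t|\le\ell(\eta+\omega)$.

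Every other component of $e^+$ either obeyed the same kind of bound at its latest update or is a component of $e^0$. Hence $|e^+|\le\ell\eta+\omega'$ with $\|\omega'\|_1\le\ell\nu^{3/2}$. It follows that

$$\int\min(|e^+|^2,|e^+|)\le\ell\eta\|e^+\|_1+\ell\nu^{3/2}.$$

By (A.2), $|\Psi_x(t)-w(x)t|\le C\min(t^2,|t|)+n^{-c}|t|$. Substituting in (A.7) and using Lemma 3(a), we obtain

$$\|\Pi_jy^+\|_1\le(\ell\eta+n^{-c})\|e^+\|_1+CB+\nu n^{-c}.$$

Since $y^+-y$ depends only on $x_j$, we have $y^+=(I-\Pi_j)y+\Pi_jy^+$. As $\|e^+\|_1\le\|y^+\|_1+\ell\nu$ and $\ell\eta\to0$, this gives (A.8).

Composing $d$ updates gives $\|y^{i+1}-Ty^i\|_1\le C\chi(\|y^i\|_1+\nu)+CB$. Take $\lambda<\mu_0<\mu$. In the equivalent norm $\sum_{i\ge0}\mu_0^{-i}\|T^iy\|_1$, the operator $T$ has norm at most $\mu_0$. Since $\chi\to0$, we get $\|y^{k+i}\|_1\le C_\mu(\mu^i\|y^k\|_1+\chi\nu+B)$. Summing the one-pass errors, propagated by powers of $T$, gives (A.9). ∎

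**Proof of Theorem 1.** (a) Use $\|e^k\|_\infty\le R$ for $k\le k_0+1$, and Lemmas 4 and 5 afterward. For every fixed $\mu\in(\lambda,1)$ and all $k\ge1$, this gives

$$\|e^k\|_1\le n^{o(1)}\mu^k+\ell\nu+C_\mu B .\tag{A.10}$$

This bound also holds when $\lambda=0$. For $\lambda>0$ and $\varepsilon<1$, take $\mu=\lambda^{1-\varepsilon/2}$, so that $\mu^k\le n^{\varepsilon/2}(\lambda^k+1/n)$. Since $\mathcal E_k\le C(\delta\|e^k\|_1+h^r)$, part (a) follows.

(b) Fix a small $\varepsilon\in(0,c_0)$. Suppose first that $\|e^0\|_\infty\le Cn^{-\varepsilon}$. Choose $\eta=n^{-c_1}$ with $c_1>0$ so small that $n^{-\varepsilon}+\ell\nu+B=o(\eta)$. By induction on the updates, (A.8) and (A.9) keep $\|e\|_1\le C(n^{-\varepsilon}+\ell\nu+B)\le\eta$. So case (ii) of Lemma 5 applies throughout. Lemma 3(a) gives $\|T\zeta\|_1\le\ell\nu\sqrt h$. Hence, for $k\ge1$,

$$\|e^k-T^ke^0-\zeta\|_1\le C_\mu(n^{-c}\mu^k\|e^0\|_1+n^{-c}\nu+B),\tag{A.11}$$

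where $c$ depends on $\varepsilon$ but not on $\mu$. Call the three terms of $\rho_n$, in order, $A_1,A_2,A_3$.

*Case $A_3\ge n^{2\varepsilon}(A_1+A_2)$.* Here $k=O(\log n)$. Since $\|T^{k+1}\|\ge\lambda^{k+1}$, there is $v_0$ of unit norm such that $v=Tv_0$ satisfies $\|T^kv\|_1\ge\lambda^{k+1}/2$. The components of $v$ have Lipschitz norms bounded independently of $n$.

Extend these components to $\mathbb R$ and mollify them at scale $n^{-\varepsilon/(r+2)}$, obtaining $\tilde v$. Then $m=\delta n^{-\varepsilon}\tilde v$ belongs to $\mathcal M$, and $e^0=-n^{-\varepsilon}\{v+O(n^{-c})\}$ uniformly. Choose $\mu$ so close to $\lambda$ that $n^{-c}\mu^k=o(\lambda^k)$. Then (A.11) gives

$$\|e^k+n^{-\varepsilon}T^kv\|_1\le o(n^{-\varepsilon}\lambda^k)+\ell\nu+CB .$$

As $T^kv$ has $w$-mean zero, its $L_1$ distance from the constants is at least $c\|T^kv\|_1$. Therefore $\mathcal E_k\ge cn^{-\varepsilon}A_3-\ell A_2-CA_1\ge c'n^{-\varepsilon}\rho_n$.

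In the remaining two cases we may assume $\rho_n\le2n^{2\varepsilon}(A_1+A_2)$.

*Case $A_1\ge n^\varepsilon A_2$.* By the Riemann–Lebesgue lemma, fix $b$ with $|\int K^*(u)e^{ibu_1}du|\le\frac12$. Take $m=ch^r\cos(bx_1/h)\in\mathcal M$. The $L_1$ distance of $m^*-m$ from the constants is at least $c'h^r$. The first update discards any function of $x_1$, so (A.11) applies with $e^0$ replaced by zero. Hence $\mathcal E_k\ge c'A_1-\ell A_2-Cn^{-c_0}A_1\ge c''A_1$.

*Case $A_1<n^\varepsilon A_2$.* Take $m=0$. Now $B=o(\nu)$, so $\|e^k-\zeta\|_1=o(\nu)$. By Lemma 3(c) and Fatou's lemma, $E\|\xi_1\|_1\ge c\nu$. Values of $\xi_1$ at points $h$ or more apart are independent, so $\operatorname{var}\|\xi_1\|_1\le C\nu^2h$. Since $\int\zeta_1=o(\nu)$, we get $\mathcal E_k\ge cA_2$ with probability tending to one.

In every case $\mathcal E_k>n^{-4\varepsilon}\rho_n$ with probability tending to one. As $\varepsilon$ is arbitrarily small, (b) follows.

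(c) Choose a smooth compactly supported $v(x_l)$, $l\ne1$, for which $\Pi_1v$ is not constant. Take $m=\delta n^{-\varepsilon}v$, with $\varepsilon$ so small that $\ell\nu+B=o(n^{-\varepsilon})$. By (A.8), after the first update the $x_1$-component of $e$ is $n^{-\varepsilon}\{\Pi_1v+o(1)\}$ in $L_1$, up to a constant. Since $m_1=0$, the error of $\hat\tau_1$ is at least $c\delta n^{-\varepsilon}$. Finally, $\delta\ge n^{-r/(2r+d)-o(1)}$ by A(d), and $\varepsilon$ is arbitrarily small. ∎

**Proof of Theorem 2.** Now $B\le\nu n^{-c}$ and $\nu\asymp n^{-(d-1)/(4r+2)}$. Choose $\kappa'\in(\kappa^*,\kappa)$ and $\mu\in(\lambda,1)$ with $\mu^{\kappa'\log n}\le\nu n^{-c}$. By (A.10) and (A.8), $\|e\|_1\le\ell\nu$ after $\kappa'\log n$ passes.

Apply Lemma 5 again from there, with $\eta=\ell\nu$. At least $(\kappa-\kappa')\log n-O(1)$ passes remain, so $\|e-\zeta\|_1\le\nu n^{-c}$ throughout passes $k-1$ and $k$. Let $\alpha=n^{-b}$, with $b>0$ so small that $\ell\sqrt h$ and all the factors $\ell n^{-c}$ obtained so far are at most $\alpha^4$. At every update in these two passes,

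$$\|t-\zeta_j\|_1\le\nu\alpha^4,\qquad\|e_l-\zeta_l\|_1\le\nu\alpha^4 .$$

We pass from this integrated bound to a pointwise one in two steps.

*Step 1: shrinking the exceptional sets.* Consider update $j$ in either pass. Let $J_j=\{|t-\zeta_j|>\nu\alpha\}$, and let $J_l=\{|e_l-\zeta_l|>\nu\alpha\}$ for $l\ne j$. Each has measure at most $\alpha^3$. Define $S$ as in Lemma 2, and put $v=t+\sum_{l\ne j}e_l1_{J_l}$.

Off $S$ we have $|e_{-j}-\zeta_{-j}|+B\le b_1:=d\nu\alpha$. Everywhere, $|e^+-v|+B$ and $|\zeta_{-j}|$ are at most $b_2:=\ell\nu$. By monotonicity,

$$\psi(Z-e^++B)\le\psi(Z-t-\zeta_{-j}+b_1)+1_S\{\psi(Z-v+b_2)-\psi(Z-t-b_2)\}.$$

The reverse inequality holds when the signs of $B,b_1,b_2$ are all reversed.

For $x_j\in J_j$, apply (A.3) and Lemma 2, with $\theta=1$, to $v\mp b_2$ and to $t\pm b_2$. Since $|S|\le d\alpha^3$ and $\int_{J_l}|e_l|\le\ell\nu\alpha^3$, the integral over $S$ of the expression in braces is at most

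$$C\alpha^3|t|+\ell\nu\alpha^3+\omega(x_j),\qquad\|\omega\|_1\le\ell\nu^2\alpha^3,$$

in absolute value. At regular points of $J_j$, (A.6) and Lemma 3(b) therefore give

$$|\bar\Psi(t)-\xi_j(x_j)|\le C\alpha|t|+\ell\nu\alpha+\omega(x_j).\tag{A.12}$$

Suppose that $\omega(x_j)\le\nu\alpha$. Since $|\xi_j|\le\ell\nu$ and $|t|\le R$, the last inequality in (A.2) first gives $|t|\le\ell\nu$. Linearizing $\bar\Psi$ then gives $|t-\zeta_j|\le\ell\nu\alpha$. Off $J_j$ this holds by definition.

By Markov's inequality, the bound fails on a set of measure at most $\ell\nu\alpha^2+1/n$. Also $|\int t|\le C\nu\alpha^4$. Hence, throughout pass $k$, every component satisfies $|e_l-\zeta_l|\le\ell\nu\alpha$ outside a set of measure $\ell\nu\alpha^2$.

*Step 2: a fixed point.* At update $j$ of pass $k$, the new exceptional sets contribute at most $\ell\nu\alpha^2$ to the integrals in (A.6), because the increments of $\psi$ are $O(R)$. Thus

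$$\int\psi(Z-e^++B)\,dx_{-j}\le\int\psi(Z-t-\zeta_{-j}+\ell\nu\alpha)\,dx_{-j}+\ell\nu\alpha^2,$$

and similarly in the other direction. So (A.12) holds with $\omega=0$ at every regular point. At each such point the centered functions satisfy

$$\sqrt{nh}\,\{\hat m_j^{[k]}(x_j)-m_j^*(x_j)\}=\frac{t(x_j)-\int t}{\nu}=\frac{\xi_j(x_j)}{\nu w_j(x_j)}+O(\ell\alpha).$$

A given $x_j$ is regular with probability tending to one. Neither this event nor the leading term depends on $m$, so Lemma 3(c) completes the proof. ∎
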